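# The Optimal Tradeoff Between Standard and Robust Accuracies in High-Dimensional Gaussian Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of adversarially trained linear classifiers on Gaussian mixtures is known precisely when the sample size $n$ is proportional to the dimension $d$. Javanmard and Soltanolkotabi asked what the *optimal* tradeoff between standard and robust accuracy is in this regime, and whether some form of adversarial training attains it for every power of the adversary. We answer both questions for mixtures with bounded mean and well-conditioned covariance, both unknown. We allow an arbitrary joint prior, an arbitrary attack norm, and arbitrary nonlinear learners. For all but a vanishing fraction of sample sizes, the optimal tradeoff is asymptotically the expected *population* tradeoff of the Gaussian mixture whose parameters are the posterior means. It is attained by adversarial training on this fitted mixture, restricted to a bounded number of linear features. The main step is prior-free: with $O(\sqrt d)$ samples, any classifier can be replaced by a function of $O(1)$ linear features that nearly preserves both accuracies. We evaluate the limit for isotropic features under every $\ell_p$ attack. For an inverse Wishart covariance we obtain the optimal $\ell_2$-robust accuracy in closed form.

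## 1 Introduction

Classifiers that perform well on natural data can fail when an adversary moves each input slightly. Adversarial training improves accuracy on such inputs (*robust accuracy*), often at the expense of accuracy on clean inputs (*standard accuracy*). The loss may be caused by the distribution, by the shortage of data, or by the training algorithm. To separate these causes one must know what the best algorithm can do with the same data.

Javanmard and Soltanolkotabi [JS22] computed both accuracies of adversarially trained linear classifiers on a mixture of two Gaussians as $n/d\to\delta$. They left two questions open [JS22, Section 1.2].

1. At a fixed ratio $\delta$, which pairs of accuracies can be achieved by any method?
2. Does some adversarial training scheme reach this limit whatever the adversary's power?

The main obstacle is the unknown covariance. When $n\asymp d$, its estimation error in Frobenius norm is typically of order $\sqrt d$, so the true and fitted Gaussians are nearly mutually singular. A test point then carries information about the covariance, which a nonlinear classifier might exploit. Nonlinear classifiers cannot be ignored, because they are needed on the optimal tradeoff curve even when the parameters are known.

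### 1.1 Contributions

Our main result is a plug-in principle (Theorem 4.1). Let $\widehat\mu$ and $\widehat\Sigma$ be the posterior means of the parameters. The optimal tradeoff over all learners is the one obtained by treating $\mathsf N(\pm\widehat\mu,\widehat\Sigma)$ as the truth, although these estimates need not be consistent. The prior needs no independence, invariance or conjugacy. The error terms depend neither on the prior nor on the attack.

The same theorem answers the second question. The fitted model does not depend on the attack, and adversarial training on it, over suitable features, is optimal for every norm and radius. For either accuracy alone, an explicit halfspace is optimal (Corollary 4.2). In particular, Fisher's rule with posterior means is asymptotically Bayes optimal under every prior, for most sample sizes. To our knowledge this is new even without an adversary.

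The converse rests on a frequentist reduction of arbitrary classifiers to low-dimensional ones (Theorem 3.1). Its proof uses a Gaussian Poincaré inequality with a convex constraint on the gradient (Lemma A.1).

### 1.2 Related work

**Precise analyses of given algorithms.** Exact asymptotics for adversarial training of linear models appear in [JSH20, JS22, TPT20, TVLK24], and for its stochastic gradient dynamics in [Sab26]. Without an adversary, regularized and shrinkage discriminant rules are analyzed in [DW18, Lol20]. The Bayes-optimal error for identity covariance and a Gaussian prior is computed in [MKLZ20].

**Limits for all classifiers.** With known parameters and balanced classes, Bhagoji, Cullina and Mittal [BCM19] found the optimal robust accuracy for every norm. Dobriban et al. [DHHR20] found the $\ell_2$ tradeoff for imbalanced isotropic classes. The finite-sample lower bounds of [SST+18, BCM19] assume a known spherical covariance and a Gaussian prior, so that the predictive law is exactly Gaussian. Closest to our setting, Dan, Wei and Ravikumar [DWR20] allow unknown covariance. They show that plugging in sample moments attains the minimax rate $d/n$ for the excess robust error. This rate determines neither the limit at fixed $n/d$ nor the tradeoff.

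## 2 Problem formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^{\mathsf T}Av$, and $P_U$ for the orthogonal projection onto a subspace $U$. The standard Gaussian measure is $\gamma$ and its one-dimensional distribution function is $\Phi$.

### 2.1 Data model

The label $y\in\{\pm1\}$ has known probabilities $\pi_\pm>0$, and $x\mid y\sim\mathsf N(y\mu,\Sigma)$. We call this law $\mathbb P_\theta$, where $\theta=(\mu,\Sigma)$ lies in the convex set
$$\Theta=\{(\mu,\Sigma):\ \|\mu\|\le R,\ \ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.$$
The constants $R,\kappa$ do not depend on $d$. The adversary may add any vector from a symmetric convex body $K\subset\mathbb R^d$, with norm $\|\cdot\|_K$ and polar $K^\circ$. The size and shape of $K$ are unrestricted.

### 2.2 Standard and robust accuracies

A classifier is a Borel map $c:\mathbb R^d\to\{\pm1\}$. It is a *$U$-classifier* if $c=c\circ P_U$. Constant classifiers count as halfspaces. Define
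$$\mathsf{SA}(c;\theta)=\mathbb P_\theta\{c(x)=y\},\qquad \mathsf{RA}(c;\theta)=\mathbb P_\theta\{c(x+z)=y\ \text{ for all }z\in K\}.$$
For $\lambda\in[0,1]$ let $J_\lambda=(1-\lambda)\mathsf{SA}+\lambda\mathsf{RA}$. The population tradeoff is
$$F_\lambda(\theta)=\sup_c J_\lambda(c;\theta),$$
and $F^U_\lambda(\theta)$ is the same supremum over $U$-classifiers. We write $F_\lambda(\mu,\Sigma;K)$ when $K$ varies.

Probabilities are taken in the completed measure. By inner regularity, these suprema can be restricted to finite unions of rational boxes in coordinates on $U$. Near-maximizers can therefore be chosen measurably.

The endpoints $\lambda=0,1$ are explicit, by the argument of [BCM19]. Let
$$\Psi(\Delta)=\max_{b\in[-\infty,\infty]}\ \pi_+\Phi(\Delta+b)+\pi_-\Phi(\Delta-b),$$
which is strictly increasing and $1$-Lipschitz on $[0,\infty)$.

**Lemma 2.1.** *Let $z_0=0$, let $z_1$ minimize $\|\mu-z\|_{\Sigma^{-1}}$ over $K$, and put $\Delta_\lambda(\theta)=\|\mu-z_\lambda\|_{\Sigma^{-1}}$. For $\lambda\in\{0,1\}$ we have $F_\lambda(\theta)=\Psi(\Delta_\lambda(\theta))$. This value is attained by the Bayes rule for $\mathsf N(\pm(\mu-z_\lambda),\Sigma)$, a halfspace with normal $w=\Sigma^{-1}(\mu-z_\lambda)$.*

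*Proof.* The attack $-yz_\lambda$ gives the upper bound. Optimality of $z_1$ gives $\langle w,z\rangle\le\langle w,z_1\rangle$ on $K$, so for $\lambda=1$ this attack is a worst one for the stated halfspace. ∎

**Remark 2.2.** Halfspaces do not suffice between the endpoints. Take balanced classes, $\Sigma=I_2$, $K=[-\varepsilon,\varepsilon]^2$, $\mu_1>\mu_2>\varepsilon$, and $\mu'=\mu-(\varepsilon,\varepsilon)$. Against the fixed attack $-y(\varepsilon,\varepsilon)$, the almost everywhere unique best rule is the sign of
$$(1-\lambda)e^{-\|\mu\|^2/2}\sinh\langle\mu,x\rangle+\lambda e^{-\|\mu'\|^2/2}\sinh\langle\mu',x\rangle .$$
This function increases in each coordinate, so that attack is a worst one and the rule maximizes $J_\lambda$. Its boundary is curved for all but one $\lambda\in(0,1)$.

### 2.3 The optimal tradeoff with $n$ samples

Let $\theta$ be drawn from a prior on $\Theta$. A learner is any randomized measurable rule that maps $n$ independent samples from $\mathbb P_\theta$ to a classifier $\widehat c$. The achievable pairs $(\mathbb E\,\mathsf{SA},\mathbb E\,\mathsf{RA})$ form a convex set, whose Pareto frontier is determined by
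$$\mathsf{OPT}_n(\lambda)=\sup_{\text{learners}}\mathbb E\,J_\lambda(\widehat c;\theta).$$
Let $\widehat\theta_n=(\widehat\mu_n,\widehat\Sigma_n)\in\Theta$ be the posterior mean given the first $n$ samples, and put
$$\mathsf{PLUG}_n(\lambda)=\mathbb E\,F_\lambda(\widehat\theta_n).$$
In this quantity the classifier is both chosen and evaluated under the fitted model.

## 3 Prelude: a bounded number of linear features suffices

Our first result involves no prior.

**Theorem 3.1.** *For every $\eta>0$ there are $N=N(\eta,R,\kappa)$ and a randomized procedure with the following property. Given $K$, any classifier $c$, and $\lceil N\sqrt d\rceil$ samples from $\mathbb P_\theta$, it outputs a subspace $U$ with $\dim U\le N$ and a $U$-classifier $\widehat c$. For every $\theta\in\Theta$,*
$$\mathbb E\,\mathsf{SA}(\widehat c;\theta)\ge\mathsf{SA}(c;\theta)-\eta,\qquad \mathbb E\,\mathsf{RA}(\widehat c;\theta)\ge\mathsf{RA}(c;\theta)-\eta .$$
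*If only one of the two inequalities is required, $\widehat c$ can be taken to be a halfspace.*

The input $c$ may be the output of any learner, such as an adversarially trained deep network. The extra samples do not change the limit of $n/d$. Thus, at a given $\delta$, nonlinear learners cannot improve either accuracy alone, and the whole tradeoff is achieved by functions of few linear features.

## 4 Main results

### 4.1 Precise characterization of the optimal tradeoff

**Theorem 4.1.** *For every $\eta>0$ there is an integer $N=N(\eta,R,\kappa)$ such that the following hold for all $d$, $K$, $\pi_\pm$, $\lambda$ and all priors on $\Theta$.*

*(a) (Converse.) If $t\ge n+N\sqrt d$, then $\mathsf{OPT}_n(\lambda)\le\mathsf{PLUG}_t(\lambda)+\eta$.*

*(b) (Achievability.) There are subspaces $U(t)$ of dimension at most $N$, computed from $K$ and $\widehat\theta_0,\dots,\widehat\theta_t$, with the following property. Let $\widehat c_t$ be computed from the first $t$ samples and maximize $J_\lambda(\cdot\,;\widehat\theta_t)$ over $U(t)$-classifiers to within $\eta$. Then*
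$$\mathbb E\,J_\lambda(\widehat c_t;\theta)\ge\mathsf{PLUG}_t(\lambda)-\eta-e_t .$$
*The numbers $e_t\ge0$ do not depend on $\lambda$, and their average over each block $\{iN,\dots,(i+1)N-1\}$ is at most $\eta$.*

*(c) Consequently, for every $n\ge1$,*
$$\frac1n\sum_{t<n}\big|\mathsf{OPT}_t(\lambda)-\mathsf{PLUG}_t(\lambda)\big|\le3\eta+\frac{3N\sqrt d}{n}.$$

By part (c), whenever $n/\sqrt d\to\infty$, we have $\mathsf{OPT}_t=\mathsf{PLUG}_t+o(1)$ for all but $o(n)$ of the sample sizes $t<n$. This answers the first question.

Parts (a) and (b) answer the second. Given $n\ge 3N\sqrt d$ samples, proceed as follows.

1. Choose $t$ uniformly from the last complete block, which discards fewer than $2N$ samples.
2. Fit the mixture $\mathsf N(\pm\widehat\mu_t,\widehat\Sigma_t)$.
3. Minimize the $\lambda$-weighted clean and adversarial error on the fitted mixture over $U(t)$-classifiers.

For every $K$ and $\lambda$, the result is within $3\eta$ of the best learner with $\lfloor n-3N\sqrt d\rfloor$ samples. Only the last step depends on the adversary.

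**Corollary 4.2.** *For $\lambda\in\{0,1\}$, the inequality in part (b) also holds when $\widehat c_t$ is the halfspace of Lemma 2.1 for $\widehat\theta_t$, replaced by the more likely label if $\Delta_\lambda(\widehat\theta_t)\le\eta$. Here $N$ may also depend on $\pi_\pm$.*

For an $\ell_p$ ball of radius $\varepsilon$ and $1/p+1/q=1$, convex duality identifies the normal of the robust halfspace as
$$\arg\min_w\ \tfrac12w^{\mathsf T}\widehat\Sigma_tw-\langle\widehat\mu_t,w\rangle+\varepsilon\|w\|_{\ell_q}.\tag{4.1}$$

### 4.2 The proportional regime

The exceptional sample sizes disappear when the plug-in value has a limit.

**Corollary 4.3.** *Let $d\to\infty$ along priors satisfying $\mathbb E[(1+\|\mu\|+\|\Sigma\|)\mathbf 1\{\theta\notin\Theta\}]\to0$. Fix $\delta\in(0,\infty)$. If $\mathsf{PLUG}_t(\lambda)\to v$ whenever $t/d\to\delta$, then $\mathsf{OPT}_n(\lambda)\to v$ whenever $n/d\to\delta$.*

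**Remark 4.4.** Let $\Theta_0\subset\Theta$ be closed, for example the spiked class $\Sigma\mu=a^2\mu$ of [JS22]. The expected score of a learner is continuous in $\theta$. By the minimax theorem, the best worst-case score over $\Theta_0$ is therefore the infimum of $\mathsf{OPT}_n$ over priors on $\Theta_0$. Theorem 4.1 is uniform in the prior, so it also gives the minimax tradeoff. This is the infimum of the block average of $\mathsf{PLUG}_t$, up to $O(\eta)$ and $O(N\sqrt d)$ samples.

## 5 Results for special cases

### 5.1 Isotropic features and $\ell_p$ perturbations

Let $\Sigma=I$, and let the entries of $\sqrt d\,\mu$ be independent copies of a variable $M$ with $\mathbb EM^2<\infty$. Let $K$ be the $\ell_p$ ball of radius $\bar\varepsilon d^{1/p-1/2}$, where $1\le p\le\infty$. This is the scaling of [JS22]. With $Z$ an independent standard normal, put
$$Y=M+Z/\sqrt\delta,\qquad \widehat M=\mathbb E[M\mid Y].$$

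For a partition $\mathcal P$ of $\mathbb R$ into nondegenerate intervals $I_1,\dots,I_k$, let $a_j=\mathbb P(Y\in I_j)$ and $m_j=\mathbb E[M\mid Y\in I_j]$. Define the $k$-dimensional problem
$$v_{\mathcal P}(\lambda)=F_\lambda\big((\sqrt{a_j}\,m_j)_{j\le k},\,I;\,K_a\big),\qquad K_a=\big\{z\in\mathbb R^k:\ \|(a_j^{1/p-1/2}z_j)_j\|_{\ell_p}\le\bar\varepsilon\big\}.$$

**Corollary 5.1.** *If $n/d\to\delta$, then $\mathsf{OPT}_n(\lambda)\to v(\lambda):=\sup_{\mathcal P}v_{\mathcal P}(\lambda)$, and*
$$0\le v(\lambda)-v_{\mathcal P}(\lambda)\le r_{\mathcal P}:=\Big(\mathbb E\widehat M^2-\sum_ja_jm_j^2\Big)^{1/2}.$$
*The optimal standard and robust accuracies are*
$$v(0)=\Psi(\|\widehat M\|_{L^2}),\qquad v(1)=\Psi\Big(\inf_{\|z\|_{L^p}\le\bar\varepsilon}\|\widehat M-z\|_{L^2}\Big).$$

For $p=\infty$, the last infimum is $\|(|\widehat M|-\bar\varepsilon)_+\|_{L^2}$.

### 5.2 Unknown anisotropic covariance

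Let $\Sigma=bW^{-1}$, where $W$ is a standard Wishart matrix with $b+d+1$ degrees of freedom and $b/d\to b_0>0$. Let $\mu\mid\Sigma\sim\mathsf N(0,V^2\Sigma/d)$. Then $\mathbb E\Sigma=I$, and smaller $b_0$ means stronger anisotropy.

Put $n_0=d/V^2$. Let $\bar X$ and $S$ be the mean and the centered scatter matrix of the vectors $y_ix_i$. Conjugacy gives
$$\widehat\mu_n=\frac{n}{n+n_0}\bar X,\qquad \widehat\Sigma_n=\frac{1}{b+n}\Big(bI+S+\frac{nn_0}{n+n_0}\bar X\bar X^{\mathsf T}\Big).\tag{5.1}$$
So (4.1) is an explicit convex program for every $p$. For $p=2$ its accuracy has a closed form.

**Corollary 5.2.** *Let $K$ be the Euclidean ball of radius $\varepsilon$ and let $n/d\to\delta$. Put*
$$A=\frac{\delta V^4}{1+\delta V^2},\qquad \omega=\frac{\delta}{b_0(1+b_0+\delta)}.$$
*Then the optimal robust accuracy over all learners satisfies*
$$\mathsf{OPT}_n(1)\ \to\ \Psi\left(\sqrt{\frac{b_0+\delta}{1+b_0+\delta}}\,\Big(\sqrt{A+\omega\varepsilon^2}-\varepsilon\sqrt{1+\omega}\Big)_+\right).$$
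*Setting $\varepsilon=0$ gives the limit of $\mathsf{OPT}_n(0)$.*

As $b_0\to\infty$, this tends to the known-covariance value $\Psi((\sqrt A-\varepsilon)_+)$. For every $b_0$, some learner beats the constant classifier in the limit if and only if $\varepsilon<\sqrt A$.

## 6 Proof sketch and mathematical challenges

Gaussian comparison methods describe the solution of a given convex program. Our converse must cover every measurable classifier, using far too few samples to estimate $\Sigma$. It has four steps.

**Step I: Regularizing the margin.** We encode a classifier by its label and its signed $K$-distance to the decision boundary. We smooth both with resampled data noise, plus isotropic noise of variance of order $\eta/\sqrt d$. The isotropic noise is almost invisible in total variation. It bounds gradients by $O(d^{1/4})$, so averaging $O(\sqrt d)$ samples makes them $O(1)$. We use quantiles, as in the percentile variant [CCA+20] of randomized smoothing [CRK19], to preserve the distribution of the margin.

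**Step II: Selecting features.** We build nested spans of sampled gradients and average the corresponding projections. Gradient spans are used by De, Mossel and Neeman [DMN19] to test low dimensionality under a known Gaussian. Averaging nested projections is a standard device from operator theory [Arv77]. Here it keeps projected gradients close to $K^\circ$.

**Step III: Restoring robustness.** Closeness is not enough, since $K$ may be very long in Euclidean norm, as it is for $\ell_1$ attacks. Lemma A.1 corrects the margin function so that its gradient lies exactly in the required set. It is a Gaussian analogue, for general convex constraints, of the directed Poincaré inequality of Ferreira Pinto [FP24]. Our proof uses a nonlinear Bochner identity in the spirit of [OS14].

**Step IV: Passing to posterior means.** On a fixed low-dimensional subspace, a few more samples make the posterior concentrate. This gives the converse. For achievability, the subspace must remain suitable while the posterior concentrates. We arrange this by a martingale argument on several time scales, related to the pinning lemma of [Mon08].

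## 7 Discussion

The results separate robust learning into two tasks: estimating $(\mu,\Sigma)$ in mean square, and solving a robust classification problem with known parameters. Unlabeled data and other side information can be absorbed into the prior by conditioning.

The statements are information-theoretic. Our bound on $N$ is of tower type in $1/\eta$, and posterior means may be hard to compute. For $0<\lambda<1$, the value $F_\lambda$ remains a variational quantity, although Theorem 3.1 reduces it to a dimension that depends only on the desired accuracy and on $R,\kappa$. The optimal scheme trains on the fitted model; we make no optimality claim for the empirical estimator of [JS22]. We do not know whether $\sqrt d$ in Theorem 3.1 is necessary.

## References

- [Arv77] W. Arveson. Notes on extensions of C\*-algebras. *Duke Math. J.*, 1977.
- [BCM19] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
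- [CCA+20] P. Chiang, M. Curry, A. Abdelkader, A. Kumar, J. Dickerson, T. Goldstein. Detection as regression: certified object detection by median smoothing. *NeurIPS*, 2020.
- [CRK19] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- [DHHR20] E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.
- [DMN19] A. De, E. Mossel, J. Neeman. Is your function low-dimensional? *COLT*, 2019.
- [DW18] E. Dobriban, S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.*, 2018.
- [DWR20] C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*, 2020.
- [Eva10] L. C. Evans. *Partial Differential Equations*, 2nd ed. AMS, 2010.
- [FP24] R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: a dynamical approach. arXiv:2404.17882.
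- [HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- [JS22] A. Javanmard, M. Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. *Ann. Statist.*, 2022. arXiv:2010.11213.
- [JSH20] A. Javanmard, M. Soltanolkotabi, H. Hassani. Precise tradeoffs in adversarial training for linear regression. *COLT*, 2020.
- [Lol20] P. Lolas. Regularization in high-dimensional regression and classification via random matrix theory. arXiv:2003.13723.
- [MKLZ20] F. Mignacco, F. Krzakala, Y. M. Lu, L. Zdeborová. The role of regularization in classification of high-dimensional noisy Gaussian mixture. arXiv:2002.11544.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecomm.*, 2008.
- [OS14] S. Ohta, K.-T. Sturm. Bochner–Weitzenböck formula and Li–Yau estimates on Finsler manifolds. *Adv. Math.*, 2014.
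- [Sab26] F. Sabelli. Homogenization of $\ell_2$-adversarial training in high-dimensions. arXiv:2607.00207.
- [SST+18] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Mądry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.
- [TPT20] H. Taheri, R. Pedarsani, C. Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275.
- [TVLK24] K. Tanner, M. Vilucchio, B. Loureiro, F. Krzakala. A high dimensional statistical model for adversarial training: geometry and trade-offs. arXiv:2402.05674.

## A Technical lemmas

In Appendices A–C we rescale $x$ and $K$ together, adjusting $R$ and $\kappa$, so that $I\preceq\Sigma\preceq\kappa I$ on $\Theta$. Constants $C$ depend only on $R$ and $\kappa$.

**Lemma A.1 (Constrained Poincaré inequality).** *Let $S\subset\mathbb R^d$ be nonempty, compact and convex, and let $f$ be Lipschitz. There is a Lipschitz function $u$ with $\nabla u\in S$ almost everywhere and*
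$$\|f-u\|_{L^2(\gamma)}\le\|\operatorname{dist}(\nabla f,S)\|_{L^2(\gamma)}.$$

*Proof.* Denote the right side by $D$. All expectations are under $\gamma$. Let $H$ be the convolution of $k\operatorname{dist}(\cdot,S)^2+\|\cdot\|^2/k$ with a symmetric mollifier of radius $1/k$. Then $H$ is smooth and uniformly convex with bounded Hessian. Jensen's inequality gives $H\ge k\operatorname{dist}(\cdot,S)^2$, and $\max_SH\to0$ as $k\to\infty$.

Let $u=u_k$ minimize $\mathbb E[\frac12(u-f)^2+H(\nabla u)]$ over $W^{1,2}(\gamma)$, and put $b=\nabla H(\nabla u)\in L^2(\gamma)$. With $\nabla^*b=\langle x,b\rangle-\operatorname{div}b$, the Euler–Lagrange equation is
$$\nabla^*b=f-u.$$
Thus $\operatorname{div}\nabla H(\nabla u)\in L^2_{\rm loc}$. The interior estimate for uniformly convex integrands with bounded Hessian [Eva10, Section 8.3.1] gives $u\in W^{2,2}_{\rm loc}$. Hence $b\in W^{1,2}_{\rm loc}$ and $Db=D^2H(\nabla u)\,D^2u$. This is a positive definite matrix times a symmetric matrix, so $\operatorname{tr}((Db)^2)\ge0$.

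For a compactly supported $W^{1,2}$ vector field $a$, Gaussian integration by parts gives
$$\mathbb E[\nabla^*a\,\nabla^*b]=\mathbb E\langle a,b\rangle+\mathbb E\operatorname{tr}(Da\,Db).$$
Take $a=\chi b$, where $\chi\ge0$ is a smooth cutoff. Then $\nabla^*a=\chi\nabla^*b-\langle b,\nabla\chi\rangle$ and
$$\operatorname{tr}(Da\,Db)=\chi\operatorname{tr}((Db)^2)+\langle b,\nabla\langle b,\nabla\chi\rangle\rangle-b^{\mathsf T}(D^2\chi)b .$$
Integrating the middle term by parts yields
$$\mathbb E\,\chi\|b\|^2\le\mathbb E\,\chi(\nabla^*b)^2-2\,\mathbb E[\nabla^*b\,\langle b,\nabla\chi\rangle]+\mathbb E\,b^{\mathsf T}(D^2\chi)b .$$
Let $\chi\uparrow1$ with its first two derivatives tending uniformly to zero. We obtain $\|b\|_{L^2}\le\|f-u\|_{L^2}$.

Let $p(x)$ be the point of $S$ nearest to $\nabla f(x)$. Convexity gives $\langle b,p-\nabla u\rangle\le H(p)-H(\nabla u)$. Testing the equation against $f-u$,
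$$\|f-u\|_{L^2}^2=\mathbb E\langle b,\nabla f-\nabla u\rangle\le D\|f-u\|_{L^2}+\max_SH-\mathbb EH(\nabla u).$$
It follows that $\|f-u_k\|_{L^2}\le D+o(1)$ and $\mathbb E\operatorname{dist}(\nabla u_k,S)^2=O(1/k)$. So $(u_k)$ is bounded in $W^{1,2}(\gamma)$. By weak lower semicontinuity, any weak limit point has the required properties. ∎

For a subspace $U$, define
$$D_U(\theta,\theta')^2=\|P_U(\mu-\mu')\|^2+\|P_U(\Sigma-\Sigma')P_U\|_F^2 .$$

**Lemma A.2.** *(i) For $\theta,\theta'\in\Theta$, each accuracy of a $U$-classifier differs between $\theta$ and $\theta'$ by at most $CD_U(\theta,\theta')$.*

*(ii) If $\dim U\le k$, then $r\ge0$ fresh samples give an estimate $\theta'\in\Theta$ with $\mathbb ED_U(\theta,\theta')^2\le Ck^2/(r+1)$.*

*(iii) If $\dim U\le k$ and $U$ is determined by the first $t-r$ samples and independent randomness, then $\mathbb ED_U(\theta,\widehat\theta_t)^2\le Ck^2/(r+1)$.*

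*Proof.* (i) Both events depend only on $(P_Ux,y)$. The Kullback–Leibler divergence between the two laws of this pair is at most $CD_U^2$. Apply Pinsker's inequality.

(ii) Take the sample mean and covariance of the vectors $P_Uy_ix_i$. Project them onto the convex set of admissible values, and extend by $(0,I)$ on $U^\perp$. For $r\le1$, any element of $\Theta$ will do.

(iii) The posterior mean minimizes this quadratic loss, so it does at least as well as the estimate in (ii). ∎

## B Proofs for the reduction to linear features (Section 3)

### B.1 Regularizing the margin

Fix $\theta\in\Theta$ and a classifier $c$. Define
$$f^0=c,\qquad f^1(x)=c(x)\min\big\{1,\ \inf\{\|z\|_K:c(x+z)\ne c(x)\}\big\}.$$
As a truncated signed distance, $f^1$ is $1$-Lipschitz for $\|\cdot\|_K$. It equals $y$ whenever $c$ is robustly correct at $(x,y)$.

Fix $\rho\in(0,1)$, a number $\alpha$ with $1/\alpha\in\mathbb N$, and an integer $\nu$. Put $\sigma=\sqrt{1-\rho^2}$. Let $\xi_1,\dots,\xi_\nu$ be independent $\mathsf N(0,\Sigma)$ vectors. They can be obtained from data as $(y_{2i-1}x_{2i-1}-y_{2i}x_{2i})/\sqrt2$.

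Conditionally on these vectors, let
$$W=\sigma\xi_\iota+\nu^{-1/2}g,$$
where $\iota$ is uniform on $\{1,\dots,\nu\}$ and $g\sim\gamma$ is independent. For $a\in\{0,1\}$, define the quantiles
$$q^a(x,s)=\inf\{r:\ \mathbb P_W(f^a(\rho x+W)\le r)\ge s\}.$$
Draw $s$ uniformly from $(0,1)$, put $s_0=\alpha\lfloor s/\alpha\rfloor$, and set
$$h^a(x)=\frac1\alpha\int_{s_0}^{s_0+\alpha}q^a(x,s')\,ds'.$$
Let $S^0=\mathbb R^d$ and $S^1=\rho K^\circ$. Gradients are set to zero where they do not exist.

**Lemma B.1.** *Let $\xi\sim\mathsf N(0,\Sigma)$ and $(x,y)\sim\mathbb P_\theta$ be independent of $(\xi_i)$ and $s$.*

*(i) The function $h^a$ is Lipschitz, $\nabla h^a\in S^a$, and $\mathbb E\|\nabla h^a(\xi)\|^4\le\Lambda^4$, where $\Lambda=8/(\alpha\sigma)$.*

*(ii) $\mathbb E|h^a(x)-q^a(x,s)|\le2\alpha$.*

*(iii) If $q^1(x,s)\ne0$, then $q^0(x,s)=\operatorname{sign}q^1(x,s)$.*

*(iv) With $\eta_1=\sqrt d/\nu+(1-\rho)R$,*
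$$\mathbb P(q^0(x,s)=y)\ge\mathsf{SA}(c;\theta)-\eta_1,\qquad \mathbb P(q^1(x,s)=y)\ge\mathsf{RA}(c;\theta)-\eta_1 .$$

*Proof.* (i) Let $\psi_r$ be the convolution of $\mathbf 1\{f^a>r\}$ with $\mathsf N(0,I/\nu)$, so that $\|\nabla\psi_r\|\le\sqrt\nu$. Put
$$G_r(x)=\mathbb P_W(f^a(\rho x+W)>r)=\frac1\nu\sum_i\psi_r(\rho x+\sigma\xi_i).$$
We have $q^a(x,s')>r$ exactly when $G_r(x)>1-s'$. Therefore $h^a=-1+\int_{-1}^1\phi(G_r)\,dr$ for a $(1/\alpha)$-Lipschitz function $\phi$. So $h^a$ is Lipschitz and
$$\|\nabla h^a(x)\|\le\frac1\alpha\int_{-1}^1\|\nabla G_r(x)\|\,dr .$$

Fix $x$ and $r$. The vector $\mathbb E\nabla\psi_r(\rho x+\sigma\xi_i)$ is the gradient of a $[0,1]$-valued function smoothed by a Gaussian with covariance at least $\sigma^2I$. Its norm is therefore at most $1/\sigma$. The centered summands are independent and bounded by $2\sqrt\nu$. The fourth moment of the norm of their average is at most $3\nu^2(2\sqrt\nu)^4/\nu^4=48$.

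Hence $\nabla G_r(x)$ has $L^4$ norm at most $1/\sigma+3\le4/\sigma$, and Minkowski's inequality gives the moment bound. Finally, $x\mapsto f^1(\rho x+W)$ is $\rho$-Lipschitz for $\|\cdot\|_K$. Quantiles and averages preserve this property, so $\nabla h^1\in\rho K^\circ$.

(ii) The function $q^a(x,\cdot)$ is nondecreasing with values in $[-1,1]$. Its oscillations over the $1/\alpha$ windows sum to at most $2$.

(iii) This follows from $\{f^1>0\}\subset\{c=1\}$ and $\{f^1<0\}\subset\{c=-1\}$.

(iv) Given $x$ and $(\xi_i)$, the variable $q^a(x,s)$ has the law of $f^a(\rho x+W)$. Given only $y$, we have $\rho x+W\sim\mathsf N(\rho y\mu,\Sigma+I/\nu)$. Its divergence from $\mathsf N(y\mu,\Sigma)$ is at most $d/(4\nu^2)+(1-\rho)^2R^2/2$. Apply Pinsker's inequality. ∎

### B.2 A criterion for sufficient features

Define the seminorm
$$[v]_{U,\theta}=|\langle v,\mu\rangle|+\|P_U\Sigma v\|.$$
Consider a chain of subspaces $U_1\subset\dots\subset U_{m+1}$ and numbers $L,\beta>0$. Call a vector $w$ *$(a,j)$-matched* if there is $w'\in S^a\cap U_{j+1}$ with
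$$\|w'\|\le L\qquad\text{and}\qquad[w-w']_{U_j,\theta}\le\beta .$$

**Proposition B.2.** *Let $\eta>0$ and $\nu=\lceil4\sqrt d/\eta\rceil$. There are $\rho,\alpha,L,\beta,m$, depending only on $(\eta,R,\kappa)$, with the following property. Let the chain be random, possibly depending on $(\xi_i)$ and $s$, and let $\xi\sim\mathsf N(0,\Sigma)$ be independent of all these. Suppose that for all $a\in\{0,1\}$ and $j\le m$,*
$$\mathbb P\big(\|\nabla h^a(\xi)\|\le L\ \text{ and }\ \nabla h^a(\xi)\text{ is not }(a,j)\text{-matched}\big)\le\beta.\tag{B.1}$$
*Then there is a random $U_{m+1}$-classifier $\tilde c$, possibly depending on $\theta$, whose two expected accuracies are each at least those of $c$ minus $\eta$.*

*Proof.* We omit the index $a$ when a statement holds for both values. Let $w_j(x)$ be the least-norm match of $\nabla h(x)$, or $0$ if there is none. Put
$$e^2=\beta^2+\Lambda^4/L^2+L^2\beta+L^2/m .$$
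Since $[v]_{U,\theta}\le C\|v\|$, Lemma B.1(i) and (B.1) give
$$\mathbb E\,[\nabla h(\xi)-w_j(\xi)]_{U_j,\theta}^2\le Ce^2 .$$

*Averaging the projections.* Change coordinates by $x\mapsto\Sigma^{-1/2}x$. This multiplies gradients, the sets $S^a$ and the subspaces $U_j$ by $\Sigma^{1/2}$. In the new coordinates $\xi\sim\gamma$, $\|\mu\|\le R$, and $\|w_j\|\le\sqrt\kappa L$. Write $\Pi_j$ for the orthogonal projection onto the new $U_j$. Because $\Sigma\succeq I$, the quantity $|\langle v,\mu\rangle|+\|\Pi_jv\|$ is at most the seminorm of the corresponding old vector.

Set $T=\frac1m\sum_{j\le m}\Pi_j$ and $\bar w=\frac1m\sum_{j\le m}w_j$. Then $0\preceq T\preceq I$, and $\bar w\in S^a\cap U_{m+1}$ by convexity. Since $w_j=\Pi_{j+1}w_j$,
$$T\nabla h-\bar w=\frac1m\sum_j\Pi_j(\nabla h-w_j)-\frac1m\sum_j(\Pi_{j+1}-\Pi_j)w_j .$$
The terms of the last sum are mutually orthogonal, so their average has norm at most $L\sqrt{\kappa/m}$. Also,
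$$\langle\nabla h,(I-T)\mu\rangle=\langle\nabla h-\bar w,\mu\rangle+\langle\bar w-T\nabla h,\mu\rangle .$$
Together these give
$$\mathbb E\|T\nabla h(\xi)-\bar w(\xi)\|^2\le Ce^2,\qquad \mathbb E\langle\nabla h(\xi),(I-T)\mu\rangle^2\le Ce^2.\tag{B.2}$$

*Correcting the gradient.* Given the chain, draw $\zeta\sim\mathsf N(0,I-T^2)$ independently, and put $g^a(x)=h^a(Tx+\zeta)$. Conditionally on $(\xi_i)$, $s$ and the chain, $T\xi+\zeta$ has law $\gamma$. Hence (B.2) gives
$$\mathbb E\operatorname{dist}\big(\nabla g^1(\xi),S^1\cap U_{m+1}\big)^2\le Ce^2 .$$
Let $u^1$ be the function nearest to $g^1$ in $L^2(\gamma)$ among those with gradient in $S^1\cap U_{m+1}$. Lemma A.1 gives
$$\mathbb E\,(u^1(\xi)-g^1(\xi))^2\le Ce^2.\tag{B.3}$$
Let $u^0=g^0$. Both $u^0$ and $u^1$ depend only on $\Pi_{m+1}x$.

*Coupling the test points.* Take an independent test pair with $x=y\mu+\xi$, and put $x'=y\mu+T\xi+\zeta$. Conditionally on $(\xi_i)$, $s$ and the chain, $(x',y)$ has the law of a test pair. So Lemma B.1 applies to it.

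For $\|v\|\le R$, the density of $\mathsf N(v,I)$ with respect to $\gamma$ has $L^2(\gamma)$ norm at most $e^{R^2/2}$. By Cauchy–Schwarz, (B.3) gives $\mathbb E|u^1(x)-g^1(x)|\le Ce$.

The segment from $Tx+\zeta$ to $x'$ consists of the points $T\xi+\zeta+y(T+t(I-T))\mu$, for $0\le t\le1$. Each is a standard Gaussian shifted by a vector of norm at most $R$. Integrating along this segment and using the second bound in (B.2) gives $\mathbb E|g^a(x)-h^a(x')|\le Ce$. With Lemma B.1(ii), we conclude that
$$\mathbb E|u^a(x)-q^a(x',s)|\le2\alpha+Ce .\tag{B.4}$$

*The classifier.* Return to the original coordinates. Let $\vartheta=(1-\rho)/3$, and define, with $\operatorname{sign}0=1$,
$$\tilde c(x)=\begin{cases}\operatorname{sign}u^1(x),&|u^1(x)|>\vartheta,\\ \operatorname{sign}u^0(x),&\text{otherwise.}\end{cases}$$
Both differences in (B.4) are at most $\vartheta$, except with probability at most $2(2\alpha+Ce)/\vartheta$. On this event, Lemma B.1(iii) gives $\tilde c(x)=q^0(x',s)$. If moreover $q^1(x',s)=y$, then for every $z\in K$,
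$$y\,u^1(x+z)\ge1-\vartheta-\rho>\vartheta,$$
because $\nabla u^1\in\rho K^\circ$. So $\tilde c$ is robustly correct at $(x,y)$.

By Lemma B.1(iv), each accuracy drops in expectation by at most
$$\sqrt d/\nu+(1-\rho)R+4\alpha/\vartheta+2Ce/\vartheta .$$
Choose $\rho$, then $\alpha$, then $L$, and finally $\beta$ and $m$, so that each term is at most $\eta/4$. ∎

We will use the following covering fact twice. If $\dim U\le k$, the seminorm $[\cdot]_{U,\theta}$ factors through a linear map of rank at most $k+1$ and norm at most $C$. Hence:

> **(★)** The Euclidean ball of radius $L$ can be partitioned into at most $Q(k)$ Borel cells of $[\cdot]_{U,\theta}$-diameter at most $\beta/2$, where $Q(k)$ depends only on $k,\eta,R,\kappa$.

### B.3 Proof of Theorem 3.1

Set $k_1=0$ and $k_{j+1}=k_j+\lceil Q(2k_j)/\beta\rceil$. Construct $h^0,h^1$ from $2\nu$ samples. Form further independent noise vectors $\xi'_i$, and let
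$$U_j=\operatorname{span}\{\nabla h^a(\xi_i'):\ i\le k_j,\ a=0,1\}.$$
This construction does not require knowledge of $\theta$.

Condition on $h^0,h^1$ and $U_j$, and let $p_l$ be the probability that $\nabla h^a(\xi)$ falls in cell $l$ of (★). This gradient is matched if its cell contains some $\nabla h^a(\xi_i')$ with $k_j<i\le k_{j+1}$. So the probability in (B.1) is at most
$$\sum_lp_l(1-p_l)^{k_{j+1}-k_j}\le\frac{Q(2k_j)}{k_{j+1}-k_j}\le\beta ,$$
and Proposition B.2 applies.

It remains to choose a classifier without knowing $\theta$. Repeat the construction $\lceil\eta^{-2}\rceil$ times independently, and let $U$ be the sum of the resulting subspaces. For a finite mixture $\mathfrak p$ of $U$-classifiers, with accuracies averaged over the mixture, put
$$\Gamma(\mathfrak p)=\min\{\mathsf{SA}(\mathfrak p)-\mathsf{SA}(c),\ \mathsf{RA}(\mathfrak p)-\mathsf{RA}(c)\}.$$
Each accuracy of the uniform mixture of the independent classifiers $\tilde c$ has standard deviation at most $\eta/2$. Therefore $\mathbb E\sup_{\mathfrak p}\Gamma(\mathfrak p)\ge-2\eta$.

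A bounded number of fresh samples estimates $\Gamma$, uniformly in $\mathfrak p$, with expected error at most $\eta$. For this, use Lemma A.2(i)–(ii) for $\mathfrak p$ and empirical frequencies for $c$. Maximize the estimate to within $\eta$, and output a draw from the selected mixture $\widehat{\mathfrak p}$. Then $\mathbb E\,\Gamma(\widehat{\mathfrak p})\ge-5\eta$.

If only one accuracy is required, maximize its estimate over $U$-classifiers instead. By Lemma 2.1, applied in $U$ with attack set $P_UK$, a halfspace is a maximizer. Replacing $\eta$ by $\eta/5$ completes the proof. ∎

## C Proofs for the main results (Section 4.1)

It suffices to prove parts (a) and (b) of Theorem 4.1 with errors bounded by fixed multiples of $\eta$. The final $N$ is a sufficiently large multiple of the block length constructed below.

### C.1 Proof of Theorem 4.1(a)

Apply Theorem 3.1, with fresh samples, to the output $c$ of any learner that uses $n$ samples. We obtain a $U$-classifier $\widehat c$ with $\dim U$ bounded. Both $U$ and $\widehat c$ are determined by $n+O(\sqrt d)$ samples and independent randomness. Once $t$ exceeds this number by a large enough constant, Lemma A.2(i) and (iii) give
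$$\mathbb EJ_\lambda(c;\theta)\le\mathbb EJ_\lambda(\widehat c;\theta)+\eta\le\mathbb EJ_\lambda(\widehat c;\widehat\theta_t)+2\eta\le\mathsf{PLUG}_t(\lambda)+2\eta .\qquad∎$$

### C.2 Proof of Theorem 4.1(b)

Take the constants of Proposition B.2. Let $N_0,\dots,N_m$ be integers, to be chosen, with $N_j$ dividing $N_{j-1}$. Put $t_j=N_j\lfloor t/N_j\rfloor$, so that $t_0\le\dots\le t_m\le t$.

*Construction.* Let $U_1=\{0\}$. Given $U_j$, apply (★) with parameter $\widehat\theta_{t_j}$. For each $a$, choose one point of $S^a$ from every cell that meets $S^a$. Let $U_{j+1}$ be the span of $U_j$ and these points, and set $U(t)=U_{m+1}$.

Then $\dim U_j\le k_j$, where now $k_1=0$ and $k_{j+1}=k_j+2Q(k_j)$. These bounds do not depend on the $N_j$. The subspace $U_j$ is determined by the first $t_{j-1}$ samples, and it is the same for all $t$ with the same $t_{j-1}$.

*The subspace is still sufficient at time $t$.* Define
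$$Z_j(t)^2=\|\widehat\mu_t-\widehat\mu_{t_j}\|^2+\|P_{U_j}(\widehat\Sigma_t-\widehat\Sigma_{t_j})\|_F^2 .$$
Let $\mathcal G_t$ be the event that $Z_j(t)\le\beta/(6L)$ for all $j\le m$. Suppose that $w\in S^a$ has $\|w\|\le L$, and let $w'$ be the point chosen from its cell. On $\mathcal G_t$,
$$[w-w']_{U_j,\widehat\theta_t}\le\beta/2+2L\sqrt2\,Z_j(t)\le\beta .$$
So every such $w$ is matched for the parameter $\widehat\theta_t$.

Now fix the data and apply Proposition B.2 at $\widehat\theta_t$, with auxiliary noise drawn from $\mathsf N(0,\widehat\Sigma_t)$. Condition (B.1) holds for every classifier $c$. Hence
$$F^{U(t)}_\lambda(\widehat\theta_t)\ge F_\lambda(\widehat\theta_t)-\eta\qquad\text{on }\mathcal G_t,\text{ for all }\lambda.\tag{C.1}$$

To bound $\mathbb P(\mathcal G_t^c)$, fix the value of $t_{j-1}$. The process $(\widehat\mu_r,P_{U_j}\widehat\Sigma_r)_{r\ge t_{j-1}}$ is a martingale with squared norm at most $R^2+\kappa^2k_j$. Its mean squared increments over the $N_{j-1}/N_j$ consecutive sub-blocks of length $N_j$ sum to at most this number. Moreover, $\mathbb EZ_j(t)^2$ is at most the mean squared increment over the sub-block containing $t$.

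By Markov's inequality, the average of $\mathbb P(\mathcal G_t^c)$ over a block $\{iN_0,\dots,(i+1)N_0-1\}$ is therefore at most
$$\frac{36L^2}{\beta^2}\sum_{j=1}^m(R^2+\kappa^2k_j)\frac{N_j}{N_{j-1}}.\tag{C.2}$$

*The posterior has concentrated on the subspace.* Since $U(t)$ is determined at time $t_m$, Lemma A.2(iii) gives
$$\mathbb ED_{U(t)}(\theta,\widehat\theta_t)\le Ck_{m+1}/\sqrt{t-t_m+1}.\tag{C.3}$$
The block average of the right side is at most $2Ck_{m+1}/\sqrt{N_m}$.

By (C.1) and Lemma A.2(i), the claimed inequality holds with
$$e_t=\eta+\mathbb P(\mathcal G_t^c)+C\,\mathbb ED_{U(t)}(\theta,\widehat\theta_t).$$
Choose $N_m$ large, and then $N_{m-1},\dots,N_0$ in turn. By (C.2) and (C.3), the block average of $e_t$ is then at most $3\eta$. ∎

### C.3 Proof of Theorem 4.1(c)

Part (b) gives $\sum_{t<n}(\mathsf{PLUG}_t-\mathsf{OPT}_t)_+\le2\eta n+N$, where we bound each term of the last incomplete block by $1$.

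Let $r=\lceil N\sqrt d\rceil$, and set $\mathsf{OPT}_t=0$ for $t<0$. The sequence $\mathsf{OPT}_t$ is nondecreasing, so part (a) gives
$$(\mathsf{OPT}_t-\mathsf{PLUG}_t)_+\le\mathsf{OPT}_t-\mathsf{OPT}_{t-r}+\eta .$$
The sum over $t<n$ telescopes to at most $r+\eta n$. Adding the two bounds proves the claim. ∎

### C.4 Proof of Corollary 4.2

Use the construction of Section C.2 with a smaller accuracy $\eta'$. Write $\Delta=\Delta_\lambda(\widehat\theta_t)\le R$. If $\Delta\le\eta$, the constant rule has accuracy $\Psi(0)\ge\Psi(\Delta)-\eta$.

Suppose that $\Delta>\eta$ and $\mathcal G_t$ holds. Lemma 2.1 in $U(t)$ gives $F^{U(t)}_\lambda(\widehat\theta_t)=\Psi(\Delta')$ for some $\Delta'\le\Delta$. By (C.1) and uniform continuity of $\Psi^{-1}$ on $[\Psi(0),\Psi(R)]$, the difference $\Delta-\Delta'$ tends to zero uniformly as $\eta'\to0$. In particular, we may assume $\Delta'>0$.

Let $w$ and $w'\in U(t)$ be the normals of the two optimal halfspaces, scaled to have unit $\widehat\Sigma_t$-norm. Then
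$$\Delta'\le\langle w',\widehat\mu_t-z_\lambda\rangle=\Delta\,\langle w',\widehat\Sigma_tw\rangle,$$
so $\|w-w'\|^2\le2(\Delta-\Delta')/\eta$. Also,
$$D_{\operatorname{span}(w)}(\theta,\widehat\theta_t)\le C\big(D_{U(t)}(\theta,\widehat\theta_t)+\|w-w'\|\big).$$
Lemma A.2(i), (C.2) and (C.3) give the result when $\eta'$ is small enough. ∎

## D Proofs for the proportional regime (Sections 4.2 and 5)

**Lemma D.1.** *If $T$ is a linear map with $TK\subset K'$ and $T\Sigma T^{\mathsf T}\preceq\Sigma'$, then*
$$F_\lambda(\mu,\Sigma;K)\ge F_\lambda(\mu',\Sigma';K')-\|T\mu-\mu'\|_{\Sigma'^{-1}} .$$

*Proof.* Given a classifier $c$ for the primed problem, use $x\mapsto c(Tx+\zeta)$ with $\zeta\sim\mathsf N(0,\Sigma'-T\Sigma T^{\mathsf T})$. It is correct, or robustly correct, at $x$ whenever $c$ is at $Tx+\zeta$. Given $y$, that point has law $\mathsf N(yT\mu,\Sigma')$. Its total variation distance from $\mathsf N(y\mu',\Sigma')$ is at most the stated error. ∎

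### D.1 Proof of Corollary 4.3

First suppose the priors are supported on $\Theta$. Theorem 4.1(a), with $t=n+\lceil N\sqrt d\rceil$, gives $\limsup\mathsf{OPT}_n\le v+\eta$. The last complete block before $n$ contains a $t$ with $e_t\le\eta$, so part (b) gives $\liminf\mathsf{OPT}_n\ge v-2\eta$.

In general, condition the prior on $\Theta$. This changes the joint law of parameter and data by $o(1)$ in total variation, and hence changes $\mathsf{OPT}_n$ by $o(1)$. The new posterior mean $\widehat\theta_t'$ satisfies
$$\widehat\theta_t=\mathbb P(\theta\in\Theta\mid\text{data})\,\widehat\theta_t'+\mathbb E[\theta\,\mathbf 1\{\theta\notin\Theta\}\mid\text{data}].$$
So the two posterior means differ by $o(1)$ in probability, in Euclidean and operator norm. Lemma D.1 with $T=(1-o(1))I$, used in both directions, shows that $\mathsf{PLUG}_t$ also changes by $o(1)$. ∎

### D.2 Proof of Corollary 5.1

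The law of large numbers gives the condition on the prior in Corollary 4.3. Let $t/d\to\delta$, and let $\bar X$ be the mean of the first $t$ vectors $y_ix_i$. Put coordinate $i$ in group $j$ if $\sqrt d\,\bar X_i\in I_j$. The group proportions $\widehat a$ converge in probability to $a$.

Let $E$ be the $k\times d$ matrix whose rows are the normalized group indicators. With probability tending to one, no group is empty and $EE^{\mathsf T}=I$. Jensen's inequality gives $EK\subset K_{\widehat a}$, and direct computation gives $E^{\mathsf T}K_{\widehat a}\subset K$. Lemma D.1 with $T=E$ and with $T=E^{\mathsf T}$ yields
$$0\le F_\lambda(\widehat\mu_t,I;K)-F_\lambda(E\widehat\mu_t,I;K_{\widehat a})\le\big(\|\widehat\mu_t\|^2-\|E\widehat\mu_t\|^2\big)^{1/2}.$$

By the law of large numbers and uniform integrability, $E\mu\to(\sqrt{a_j}m_j)_j$ in $L^2$. The same holds for its conditional expectation $E\widehat\mu_t$. Lemma D.1 with $T=(1-o(1))I$ then gives $F_\lambda(E\widehat\mu_t,I;K_{\widehat a})\to v_{\mathcal P}(\lambda)$ in probability.

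The minimum mean squared error of a scalar Gaussian channel is continuous in the signal-to-noise ratio, so $\mathbb E\|\widehat\mu_t\|^2\to\mathbb E\widehat M^2$. Hence every limit point of $\mathsf{PLUG}_t$ lies in $[v_{\mathcal P},v_{\mathcal P}+r_{\mathcal P}]$. Martingale convergence gives $\inf_{\mathcal P}r_{\mathcal P}=0$. Thus $\mathsf{PLUG}_t\to\sup_{\mathcal P}v_{\mathcal P}$, and Corollary 4.3 applies.

For the endpoints, let $M_{\mathcal P}=\sum_jm_j\mathbf 1\{Y\in I_j\}$. Lemma 2.1 gives $v_{\mathcal P}(0)=\Psi(\|M_{\mathcal P}\|_{L^2})$. Conditional expectation contracts both $L^2$ and $L^p$, so the same lemma shows that $v_{\mathcal P}(1)$ is $\Psi$ of the $L^2$ distance from $M_{\mathcal P}$ to the $L^p$ ball of radius $\bar\varepsilon$. Now let $\|M_{\mathcal P}-\widehat M\|_{L^2}=r_{\mathcal P}\to0$. ∎

### D.3 Proof of Corollary 5.2

The extreme eigenvalues of $W/b$ converge to positive constants. The tail bound for the least singular value of a Gaussian matrix [HMT11, Proposition 10.4] shows that $\mathbb E\|\Sigma\|^2$ is bounded. Also, $\|\mu\|$ is bounded with probability tending to one, and $\mathbb E\|\mu\|^2=V^2$. By Cauchy–Schwarz, the prior satisfies the condition of Corollary 4.3.

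By Lemma 2.1, it remains to find the limit of $\Delta_1(\widehat\theta_n)$ along any sequence with $n/d\to\delta$. Lagrange duality gives
$$\Delta_1(\widehat\theta_n)^2=\sup_{\tau>0}\big\{Q_n(\tau)-\varepsilon^2/\tau\big\},\qquad Q_n(\tau)=\widehat\mu_n^{\mathsf T}(\widehat\Sigma_n+\tau I)^{-1}\widehat\mu_n .$$

Given $\Sigma$, the vector $g=\sqrt{nn_0/(n+n_0)}\,\Sigma^{-1/2}\bar X$ is standard Gaussian and independent of $S$. Hence $W'=\Sigma^{-1/2}S\Sigma^{-1/2}+gg^{\mathsf T}$ is standard Wishart with $n$ degrees of freedom, independent of $W$. By (5.1),
$$Q_n(\tau)=\frac{n(b+n)}{n_0(n+n_0)}\,g^{\mathsf T}H^{-1}g,\qquad H=c_nW+W',\qquad c_n=1+\frac{\tau(b+n)}{b}.$$
The prefactor tends to $A(b_0+\delta)$, and $c_n\to c=1+\tau(b_0+\delta)/b_0$.

Write $H$ as a weighted sum of Gaussian outer products. With probability tending to one, every leave-one-out inverse has norm $O(1/d)$. The associated quadratic forms are then uniformly within $o(1)$ of $u=\operatorname{tr}H^{-1}$, in probability. The Sherman–Morrison formula and $\operatorname{tr}(H^{-1}H)=d$ give, in probability,
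$$g^{\mathsf T}H^{-1}g=\frac{u}{1+u}+o(1),\qquad 1=(1+b_0)\frac{cu}{1+cu}+\delta\frac{u}{1+u}+o(1).$$

The main term in the last equation is strictly increasing in $u$, so $u$ converges. Write the limit of $u/(1+u)$ as $x/(1+b_0+\delta)$. Solving the equation for $c$ gives
$$\frac1\tau=\frac{b_0+\delta}{1+b_0+\delta}\cdot\frac{x(1+\omega x)}{1-x}.$$
Thus $x$ decreases from $1$ to $0$ as $\tau$ increases from $0$ to $\infty$.

The functions $Q_n$ are monotone and have a continuous limit on $[0,\infty]$, so they converge uniformly in probability. Therefore
$$\Delta_1(\widehat\theta_n)^2\to\frac{b_0+\delta}{1+b_0+\delta}\ \sup_{0<x<1}\Big\{Ax-\varepsilon^2\frac{x(1+\omega x)}{1-x}\Big\}.$$
With $r=1-x$, the expression in braces equals
$$A+(1+2\omega)\varepsilon^2-(A+\omega\varepsilon^2)\,r-(1+\omega)\varepsilon^2/r .$$
Its supremum over $0<r<1$ is $\big(\sqrt{A+\omega\varepsilon^2}-\varepsilon\sqrt{1+\omega}\big)_+^2$. Finally, $\Delta_0(\widehat\theta_n)^2=Q_n(0)$ gives the standard accuracy. ∎
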